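# LOCKING ILL-CONDITIONED RITZ VECTORS IN AN ARNOLDI ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds for locking several converged Ritz vectors of a real Arnoldi factorization grow with the condition number of those vectors. A locking procedure is presented whose backward error involves no condition number. Suppose that $j$ Ritz values, closed under conjugation, have Ritz estimates at most $\epsilon\|A\|$, and let $0<\tau<1$. We lock a real subspace of dimension at most $j$ that lies within $\tau$ of the real and imaginary parts of all the unit Ritz vectors. The relative backward error is at most $j\epsilon/\tau$ if the Ritz values are real. In general it is at most $2j(\epsilon/\tau)^{2/3}$, provided that this number is at most $1/2$. For small $\tau$ and $\epsilon$, the first bound is sharp including its constant, and the exponent $2/3$ in the second cannot be improved. The subspace is found by a weighted maximum volume search whose cost is independent of the order of $A$. With larger constants the bounds hold in floating point arithmetic, provided that they are small and $\epsilon$ exceeds a polynomial multiple of the unit round-off.

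**Key words.** Arnoldi method, deflation, locking, backward error, real arithmetic, maximum volume

**AMS subject classifications.** 65F15, 65G50

## 1. Introduction.

A restarted Arnoldi iteration [15, 17] computes a few eigenvalues of a large real matrix $A$ from a small Hessenberg matrix $H$. Once some Ritz values have converged, their vectors are *locked*: a change of basis moves them to the front of the factorization, and the entries that couple them to the rest are set to zero. This replaces $A$ by a matrix $A+E$, and the size of $E$ limits the accuracy of everything computed afterwards.

Lehoucq and Sorensen [10] analyzed this operation. Their Theorem 5.2 bounds $\|E\|$ by $\sqrt2$ times the Ritz estimate when one real Ritz value is locked. Their Theorem 7.1 treats several Ritz values, which may be complex, and establishes only conditional stability. Its bound grows with the condition numbers of the eigenvector matrix of $H$ and of the vectors being locked. The Krylov–Schur method [17] works with Schur vectors and so avoids eigenvectors. However, the entries that it must discard are still magnified when the Ritz vectors are nearly dependent. They may be of order $\|A\|$ although every Ritz estimate is arbitrarily small.

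This paper gives a locking theorem with no assumption on conditioning, separation, or normality. No such theorem can promise one locked vector for each converged Ritz value (see §2). We therefore require that the locked subspace lie within a prescribed distance $\tau$ of every converged Ritz vector. For $j$ Ritz values with estimates at most $\epsilon\|A\|$, the results are as follows.

- If the Ritz values are real, then $\|E\|\le j(\epsilon/\tau)\|A\|$ can be achieved. For $\tau\le1/\sqrt2$ and small $\epsilon$, no method can improve this bound by more than the factor $\sqrt{1-\tau^2}$.
- If conjugate pairs are present and $4j(\epsilon/\tau)^{2/3}\le1$, then $\|E\|\le2j(\epsilon/\tau)^{2/3}\|A\|$ can be achieved in real arithmetic. The exponent does not depend on $j$. For $j=4$ and $\epsilon\le\tau\le1/4$, every real method can be forced to commit an error of $\frac13(\epsilon/\tau)^{2/3}\|A\|$.
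- In the same range, a method that locks only real invariant subspaces of $H$ can be forced to commit an error of $\frac12\|A\|$. This includes reordering of the real Schur form.

The backward error of locking is defined in §2, and one conjugate pair is treated in §3. The main theorem is proved in §4. An algorithm is given in §5, and its rounding errors are analyzed in §6. The lower bounds are in §7. Related techniques, including those on which ours is built, are discussed in §8.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_l$ is a canonical basis vector, and $\mathrm i=\sqrt{-1}$. The range and the pseudoinverse of $Y$ are written $\mathcal R(Y)$ and $Y^+$.

## 2. The Arnoldi factorization and the cost of locking.

Let $A\in\mathbf R^{n\times n}$ have the Arnoldi factorization

$$AV=VH+fe_m^T,\qquad V^TV=I_m,\qquad V^Tf=0. \tag{2.1}$$

The converged Ritz pairs are stored in real form. A real Ritz value $\theta$ contributes its vector to a matrix $X=[x_1,\dots,x_j]\in\mathbf R^{m\times j}$, and it contributes the entry $\theta$ to a block diagonal matrix $D$. A pair $\theta\pm\mathrm i\mu$ with unit vectors $y\pm\mathrm iz$ contributes the columns $y,z$ and the block $\left[\begin{smallmatrix}\theta&\mu\\-\mu&\theta\end{smallmatrix}\right]$. The two indices of such a pair are *partners*, and the partner of $i$ is denoted by $i'$.

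Our only assumption is that, for some $\epsilon,\nu>0$,

$$AVX-VXD=[r_1,\dots,r_j],\qquad \|r_i\|\le\epsilon\nu,\qquad\|x_i\|\le1,\qquad \|AV\|,\|D\|\le\nu. \tag{2.2}$$

For exact Ritz pairs, $r_i=fe_m^Tx_i$. Then (2.2) holds with $\nu=\|A\|$ whenever the Ritz estimates are at most $\epsilon\|A\|$. Computed, refined, and harmonic Ritz vectors are covered as well. The matrix $X$ need not have full rank.

Let $\mathcal S\subset\mathbf R^m$ be a subspace with orthogonal projector $P$. We say that $\mathcal S$ *captures $X$ within $\tau$* if $\|(I-P)x_i\|\le\tau$ for all $i$. Define

$$\rho(\mathcal S)=\|(I-VPV^T)AVP\|=\left\|\begin{bmatrix}(I-P)HP\\ \|f\|\,e_m^TP\end{bmatrix}\right\|. \tag{2.3}$$

If $V\mathcal S$ is invariant under $A+E$, then $(I-VPV^T)(A+E)VP=0$, and hence $\|E\|\ge\rho(\mathcal S)$. Equality holds for $E=-(I-VPV^T)AVPV^T$. Thus $\rho(\mathcal S)$ is the least backward error with which $\mathcal S$ can be locked. The next lemma is standard; compare [10, §5] and [17].

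**LEMMA 2.1.** *Let $Y\in\mathbf R^{m\times k}$ have full column rank, let $T\in\mathbf R^{k\times k}$, and put $W=AVY-VYT$ and $E=-WY^+V^T$. Then $\|E\|=\|WY^+\|$. There is an orthogonal $Q=[Q_1\ \,Q_2]$ with $\mathcal R(Q_1)=\mathcal R(Y)$ such that*

$$(A+E)VQ=VQ\begin{bmatrix}H_{11}&H_{12}\\0&H_{22}\end{bmatrix}+\alpha fe_m^T. \tag{2.4}$$

*Here $H_{11}$ is upper quasi-triangular and similar to $T$, $H_{22}$ is upper Hessenberg, and $|\alpha|\le1$, with $\alpha=0$ if $k=m$.*

*Proof.* Since $(A+E)VY=VYT$, a real Schur decomposition gives $Q_1$ and $H_{11}$. For any orthonormal complement $Q_2$ we have $EVQ_2=0$, so that $(A+E)VQ_2=VHQ_2+fe_m^TQ_2$. One Householder transformation of $Q_2$ makes $e_m^TQ_2$ a multiple of the last canonical row. Further ones, which fix the last coordinate, reduce $Q_2^THQ_2$ to Hessenberg form from the bottom row upward. □

Taking $Y=X$ and $T=D$ gives the familiar bound $\sqrt j\,\epsilon\nu/\sigma_{\min}(X)$. The denominator cannot be removed. For $H=\left[\begin{smallmatrix}0&1\\ \epsilon^2&0\end{smallmatrix}\right]$ and $\|f\|=1$, both Ritz estimates are below $\epsilon$, but $\rho(\mathbf R^2)=1$. In this example the line spanned by either Ritz vector captures both within $2\epsilon$, and it can be locked at cost $\epsilon$.

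## 3. Deflating one conjugate pair.

Lehoucq and Sorensen [10, §6.1] proposed locking a single real vector when the real and imaginary parts of a Ritz vector are nearly dependent. The following lemma determines the cost of that idea.

**LEMMA 3.1.** *Let $x\in\mathbf C^m$ be a unit vector with $\|AVx-\lambda Vx\|\le\epsilon\nu$, where $\|AV\|\le\nu$. Then some real subspace $\mathcal S$ of dimension one or two satisfies $\rho(\mathcal S)\le(\epsilon^{2/3}+2\epsilon)\nu$.*

*Proof.* Choose the phase of $x=y+\mathrm iz$ so that $y^Tz=0$ and $\sigma=\|z\|/\|y\|\le1$. Write $\lambda=\theta+\mathrm i\mu$, and let $r_y+\mathrm ir_z$ be the residual. If $\sigma>\epsilon^{1/3}$, then

$$\rho(\operatorname{span}\{y,z\})\le\epsilon\nu/\|z\|\le\epsilon\nu(1+1/\sigma)\le(\epsilon^{2/3}+\epsilon)\nu .$$

Otherwise, multiply $AVz=V(\mu y+\theta z)+r_z$ by $(Vy)^T$ to obtain $|\mu|\le\nu\sigma+\|r_z\|/\|y\|$. Since $AVy=V(\theta y-\mu z)+r_y$ and $\|y\|^{-2}=1+\sigma^2$,

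$$\rho(\operatorname{span}\{y\})\le\nu\sigma^2+\frac{\sigma\|r_z\|+\|r_y\|}{\|y\|}\le\nu\sigma^2+(1+\sigma^2)\epsilon\nu\le(\epsilon^{2/3}+2\epsilon)\nu.\qquad\square$$

The leading term is exact. Take $H=\left[\begin{smallmatrix}0&1\\-\xi^2&0\end{smallmatrix}\right]$ and $\|f\|=\xi^2$, where $\xi=\epsilon^{1/3}<1$. Then $\|AV\|=\sqrt{1+\xi^4}$, and both Ritz estimates are below $\epsilon$. The whole plane has $\rho=\xi^2$. The line through a unit vector $(\alpha_1,\alpha_2)^T$ has $\rho\ge\xi^2\alpha_1^2+\alpha_2^2\ge\xi^2$. Hence the linear bound of [10, Theorem 5.2] has no analogue for a conjugate pair in real arithmetic.

## 4. Deflating any set of converged Ritz values.

Repeated use of Lemma 3.1 does not give a satisfactory bound. The error of each step enters the residuals of the next, so the resulting exponent decays geometrically with the number of pairs. We select all the vectors at once instead.

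For $J\subset\{1,\dots,j\}$, let $X_J$ consist of the columns indexed by $J$. Let $p(J)$ be the number of *complete pairs* $\{i,i'\}\subset J$. An index $i\in J$ is *single* if it has a partner and $i'\notin J$. Given $0<\tau<1$, $0<\xi\le1$, and $\gamma\ge1$, define

$$\Phi(J)=\det(X_J^TX_J)^{1/2}\,(\gamma/\tau)^{|J|}\,\xi^{-p(J)},\qquad\Phi(\emptyset)=1. \tag{4.1}$$

The first factor is the volume of $X_J$. The second sets the threshold for admitting a column, and the third rewards keeping partners together.

A *neighbor* of $J$ is obtained by adding, deleting, or exchanging one index. We call $J$ a *$\gamma$-local maximum* if $\Phi(J)>0$ and $\Phi(J')\le\gamma\Phi(J)$ for every neighbor $J'$. A global maximizer of $\Phi$ is a $\gamma$-local maximum, so one always exists.

For such a set, let $w_i^T$, $i\in J$, be the rows of $X_J^+$, and put $d_l=(I-X_JX_J^+)x_l$. Then

$$x_l=\sum_{i\in J}(w_i^Tx_l)\,x_i+d_l,\qquad w_i^Td_l=0.$$

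**LEMMA 4.1.** *Let $J$ be a $\gamma$-local maximum.*

1. *$\|d_l\|\le\tau$ for all $l$, and $\|d_{i'}\|\le\tau\xi$ if $i$ is single.*
2. *$\|w_i\|\le\gamma^2/(\tau\xi)$ for all $i\in J$, and $\|w_i\|\le\gamma^2/\tau$ if $i$ is not in a complete pair.*
3. *$|w_i^Tx_l|\le\gamma/\xi$ for all $i\in J$ and all $l$.*
4. *If $i$ is single and $l\in J$, then $|w_l^Tx_{i'}|\le\gamma$. If also $l$ is single and $l\ne i$, then $|w_l^Tx_{i'}|\le\gamma\xi$.*

*Proof.* The vector $w_i$ spans the orthogonal complement of $\mathcal R(X_{J\setminus\{i\}})$ in $\mathcal R(X_J)$, and $w_i^Tx_i=1$. Therefore adding $l\notin J$, deleting $i\in J$, and exchanging $i$ for $l$ multiply the volume by

$$\|d_l\|,\qquad\|w_i\|,\qquad\big((w_i^Tx_l)^2+\|w_i\|^2\|d_l\|^2\big)^{1/2}, \tag{4.2}$$

respectively. Let $t\in\{-1,0,1\}$ be the change in $p$ caused by the move. Local maximality gives, in the three cases,

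$$\|d_l\|\le\tau\xi^t,\qquad\|w_i\|\le\gamma^2\xi^t/\tau,\qquad|w_i^Tx_l|\le\gamma\xi^t .$$

An addition has $t\ge0$, with $t=1$ when the partner of a single index is added. A deletion has $t=-1$ if it breaks a pair and $t=0$ otherwise. An exchange that brings in the partner of a single index $i$ has $t\ge0$. It has $t=1$ if the index removed is single and differs from $i$. The assertions about $l\in J$ in parts 1 and 3 are trivial. □

The next lemma is the central step. It shows that a pair is split only when its imaginary part is small, however the selected vectors are conditioned. For a single index $i$, write the two corresponding columns of (2.2) as

$$AVx_i=V(\theta_ix_i-\mu_ix_{i'})+r_i,\qquad AVx_{i'}=V(\mu_ix_i+\theta_ix_{i'})+r_{i'}. \tag{4.3}$$

The Ritz values of this pair are $\theta_i\pm\mathrm i\mu_i$.

**LEMMA 4.2.** *Assume (2.2), $1\le\gamma\le1.1$, and*

$$(\epsilon/\tau)^{1/3}\le\xi\le1/(2\sqrt j). \tag{4.4}$$

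*If $J$ is a $\gamma$-local maximum, then $|\mu_i|\le2\xi\nu$ for every single index $i$.*

*Proof.* Let $i$ be single, and put $\chi_{li}=w_l^Tx_{i'}$ for $l\in J$. We apply $w_i^T(H-\theta_iI)$, where $H=V^TAV$, to both sides of

$$x_{i'}=\sum_{l\in J}\chi_{li}x_l+d_{i'}.$$

By (4.3), the left side becomes $\mu_i+w_i^TV^Tr_{i'}$. The last term on the right becomes $w_i^THd_{i'}$.

If $l\in J$ is not single, then $(H-\theta_iI)x_l-V^Tr_l$ is a combination of selected columns other than $x_i$. Thus $w_i^T$ annihilates it. If $l$ is single, then $(\theta_l-\theta_i)w_i^Tx_l=0$, and (4.3) gives

$$w_i^T(H-\theta_iI)x_l=-\mu_l\chi_{il}+w_i^TV^Tr_l .$$

Collecting terms, we obtain

$$(1+\chi_{ii}^2)\mu_i=-\sum_{l\ \mathrm{single},\ l\ne i}\chi_{li}\chi_{il}\mu_l+w_i^THd_{i'}+w_i^TV^T\Big(\sum_{l\in J}\chi_{li}r_l-r_{i'}\Big). \tag{4.5}$$

Choose $i$ so that $|\mu_i|=\mu_*$ is largest among the single indices. There are at most $j/2$ of these, and $|J|+1\le j$. By Lemma 4.1 and (4.4), the three terms on the right of (4.5) are bounded in modulus by

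$$\frac j2\gamma^2\xi^2\mu_*\le\frac{\gamma^2}8\mu_*,\qquad\gamma^2\xi\nu,\qquad\frac{\gamma^2}{\tau}\,j\gamma\epsilon\nu\le\gamma^3j\xi^3\nu\le\frac{\gamma^3}4\xi\nu .$$

Hence $\mu_*\le(\gamma^2+\gamma^3/4)(1-\gamma^2/8)^{-1}\xi\nu<2\xi\nu$. □

We can now prove the main result.

**THEOREM 4.3.** *Assume (2.1) and (2.2), and let $0<\tau<1$ and $1\le\gamma\le1.1$. Let $J$ be a $\gamma$-local maximum with $k$ indices, $q$ of them single. Then $\mathcal R(X_J)$ captures $X$ within $\tau$. In each of the following cases it can be locked as in (2.4), with real $Q$ and $E$.*

*(a) If $D$ is diagonal and $\xi=1$, then*

$$\|E\|\le\gamma^2k\,(\epsilon/\tau)\,\nu .$$

*(b) If $\xi$ satisfies (4.4), then*

$$\|E\|\le\gamma^2\Big(\frac{k\epsilon}{\tau\xi}+2q\xi^2\Big)\nu. \tag{4.6}$$

*In particular, if $4j(\epsilon/\tau)^{2/3}\le1$ and $\xi=(\epsilon/\tau)^{1/3}$, then*

$$\|E\|\le1.82\,j\,(\epsilon/\tau)^{2/3}\,\nu. \tag{4.7}$$

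*In both cases, the selected real Ritz values and the Ritz values of the complete pairs are exact eigenvalues of $H_{11}$.*

*Proof.* The capture property is part 1 of Lemma 4.1. Define $T$ through the columns of $X_JT$. For an index $i\in J$ that is not single, take the $i$th column of $XD$. For a single index, take $\theta_ix_i-\mu_i(x_{i'}-d_{i'})$. All these vectors lie in $\mathcal R(X_J)$.

If the single indices are ordered last, $T$ is block upper triangular. Its leading block is the part of $D$ that belongs to the other indices of $J$. This gives the assertion on eigenvalues.

The $i$th column of $W=AVX_J-VX_JT$ is $r_i-\mu_iVd_{i'}$ if $i$ is single, and $r_i$ otherwise. Expanding $WX_J^+$ as a sum of rank one matrices gives

$$\|WX_J^+\|\le\sum_{i\in J}\|r_i\|\,\|w_i\|+\sum_{i\ \mathrm{single}}|\mu_i|\,\|d_{i'}\|\,\|w_i\|. \tag{4.8}$$

By Lemma 4.1, the first sum is at most $\gamma^2k\epsilon\nu/(\tau\xi)$. In case (a) the second sum is empty. In case (b), Lemmas 4.1 and 4.2 bound each of its terms by

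$$2\xi\nu\cdot\tau\xi\cdot\gamma^2/\tau=2\gamma^2\xi^2\nu .$$

Lemma 2.1 now yields (a) and (4.6). Finally, $k+q\le j$ and $q\le j/2$, so $\gamma^2(k+2q)\le1.815j$. This proves (4.7). □

The choice $\gamma=1$ gives the bounds announced in §1. We record four consequences.

1. If $X$ has full column rank and $\sigma_{\min}(X)>\tau$, part 1 of Lemma 4.1 forces $J=\{1,\dots,j\}$. Well-conditioned Ritz vectors are therefore all locked, as in [10].

2. If (4.4) holds and every nonreal Ritz value has $|\operatorname{Im}\lambda|>2\xi\nu$, then $q=0$ by Lemma 4.2, and (4.6) is linear in $\epsilon$. The fractional power is caused only by pairs near the real axis.

3. Part (a) and its proof carry over to complex arithmetic, with transposes replaced by conjugate transposes. There $D$ is always diagonal.

4. The locked block also represents the Ritz values that were not selected. Let $(\lambda,x)$ be any of the converged pairs, with $\|x\|=1$. Then $\|Q_2^Tx\|\le\sqrt2\tau$, and the first block row of (2.4) gives
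$$\|(H_{11}-\lambda I)Q_1^Tx\|\le\sqrt2(\tau+\epsilon)\nu+\|E\|.$$

## 5. A practical locking procedure.

From here through §6 we take $\gamma=1.1$. We take $\xi=1$ if $D$ is diagonal and $\xi=(\epsilon/\tau)^{1/3}$ otherwise. Put

$$\delta=\frac{\epsilon}{\tau\xi},\qquad\omega=\frac{\tau\xi}{20\sqrt j},\qquad\tilde X=\begin{bmatrix}X\\ \omega I_j\end{bmatrix}. \tag{5.1}$$

Thus $\delta$ equals $\epsilon/\tau$ in the first case and $(\epsilon/\tau)^{2/3}$ in the second. Let $\tilde\Phi$ be the function (4.1) for $\tilde X$. The appended rows ensure that every volume met in the search can be computed with small relative error.

**ALGORITHM 5.1.**

function $[V,H,f,k]=$ SelectLock$(V,H,f,X,\epsilon,\tau)$

INPUT: A factorization (2.1), and a matrix $X$ that satisfies (2.2), with its partner columns marked.

OUTPUT: A factorization of length $m$ whose first $k$ columns are locked.

1. Set $J\leftarrow\emptyset$.
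2. While a neighbor $J'$ has $\tilde\Phi(J')>1.05\,\tilde\Phi(J)$, set $J\leftarrow J'$. Each volume is computed from a Householder QR factorization.
3. Set $k\leftarrow|J|$ and compute a Householder factorization $X_J=Q\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]$.
4. Form $Q^THQ$ and $e_m^TQ$. Set to zero the $(m-k)\times k$ lower left block of the first, and the leading $k$ entries of the second.
5. Restore the trailing part to Arnoldi form as in Lemma 2.1, accumulating the transformations in $Q$. Call the resulting matrix $H$, and let $\alpha$ be the last entry of the transformed row.
6. Set $V\leftarrow VQ$ and $f\leftarrow\alpha f$.

Lines 3–6 are essentially the procedure Lock of [10], applied to the selected columns. The leading block may afterwards be reduced to real Schur form.

Hadamard's inequality gives $\tilde\Phi\le(2\gamma/(\tau\xi))^j$. When $\delta\le1$, line 2 therefore makes $O(j\log(2/\epsilon))$ moves. Factoring each neighbor separately costs $O((m+j)j^4)$ operations per move, and this is the version analyzed below. In exact arithmetic, (4.2) reduces the cost per move to $O((m+j)j^2)$. Only line 6 involves vectors of length $n$.

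## 6. Error analysis.

We use the standard model of floating point arithmetic with unit round-off $\epsilon_M$, and we exclude underflow and overflow. The factorization (2.1) and the scalars $\tau,\xi,\omega$ are regarded as exact data. The usual errors of the products in line 6 are not counted.

We need the following facts [6, Lemma 19.3 and Theorem 19.4]. Let $M$ have at most $m+j$ rows and columns, and let $\epsilon_1=c_1(m+j)^2\epsilon_M$, where $c_1\ge1$ is an absolute constant.

- The computed Householder triangular factor of $M$ is the exact factor of a matrix $M+\Delta$ with $\|\Delta e_i\|\le\epsilon_1\|Me_i\|$. The corresponding orthogonal factor is a product of exact Householder matrices.
- Applying the computed transformations to another matrix is equivalent to applying these exact ones after a columnwise perturbation of the same relative size.

**THEOREM 6.1.** *There is an absolute constant $c_0$ with the following property. Assume (2.1), (2.2), $0<\tau<1$, $4j\delta\le1$, and $\epsilon\ge c_0(m+j)^3\epsilon_M$. Then Algorithm 5.1 terminates after $O(j\log(1/\epsilon))$ moves. Its computed block upper triangular matrix $\hat H$ and scalar $\hat\alpha$ satisfy*

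$$(A+E)VQ=VQ\hat H+\hat\alpha fe_m^T,\qquad\|E\|\le3j\delta\nu,$$

*where $E$ is real and $Q$ is exactly orthogonal. The first $k$ columns of $Q$ span a subspace that captures $X$ within $2\tau$.*

Two comments help to compare this with [10, Theorem 7.1].

1. The bound covers both the rounding errors and the discarded residual. Errors in the computed eigenvectors of $H$ enter only through (2.2).
2. Neither of the condition numbers in [10] appears. The lower bound on $\epsilon$ can always be met by increasing $\epsilon$, as long as $4j\delta\le1$ remains true.

*Proof.* Put $\zeta=(m+j)\epsilon_1/\epsilon$. Then $\zeta\le c_1/c_0$, so $\zeta$ is as small as we please. All implied constants below are absolute. Note that $\tau\xi=\epsilon/\delta\ge4j\epsilon$.

*The search.* Every nonempty $\tilde X_J$ has smallest singular value at least $\omega$ and columns of norm at most 2. Its computed triangular factor belongs to $(I+\Delta\tilde X_J^+)\tilde X_J$, where

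$$\|\Delta\tilde X_J^+\|\le\frac{2\sqrt j\,\epsilon_1}{\omega}=\frac{40j\epsilon_1}{\tau\xi}\le\frac{10\zeta}{j}.$$

Each singular value thus has relative error at most $10\zeta/j$, and $\tilde\Phi$ is computed with relative error $O(\zeta)$. Choose $c_0$ so that this error is below one percent. Every accepted move then increases the exact $\tilde\Phi$ by a factor of at least $1.02$, which bounds the number of moves. On exit, no neighbor increases it by a factor of more than $1.08$. Hence $J$ is a $1.1$-local maximum for $\tilde X$.

*Removing the appended rows.* Put $\tilde A=A\oplus D$ and $\tilde V=V\oplus I_j$. The columns of $\tilde A\tilde V\tilde X-\tilde V\tilde XD$ are the vectors $r_i$ padded with zeros, and $\|\tilde A\tilde V\|\le\nu$. Lemmas 4.1 and 4.2 and the estimate of (4.8) use neither the Arnoldi structure nor the normalization of the columns. They therefore provide a matrix $T$ such that

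$$\tilde W=\tilde A\tilde V\tilde X_J-\tilde V\tilde X_JT\quad\text{satisfies}\quad\|\tilde W\tilde X_J^+\|\le1.82j\delta\nu .$$

The upper block of $\tilde W$ is $W=AVX_J-VX_JT$.

By part 2 of Lemma 4.1, $\sigma_{\min}(\tilde X_J)\ge\tau\xi/(1.21\sqrt j)>16\omega$. Since $\tilde X_J^T\tilde X_J=X_J^TX_J+\omega^2I$, it follows that $\sigma_{\min}(X_J)>15\omega$ and that $\|\tilde X_Jz\|\le1.01\|X_Jz\|$ for all $z$. Consequently,

$$\rho(\mathcal R(X_J))\le\max_{z\ne0}\frac{\|Wz\|}{\|X_Jz\|}\le1.01\,\|\tilde W\tilde X_J^+\|\le2j\delta\nu .$$

*The locked subspace.* The leading $k$ columns of the exact orthogonal factor in line 3 span $\hat{\mathcal S}=\mathcal R(X_J+\Delta)$, where now $\|\Delta e_i\|\le\epsilon_1$. We have

$$\|\Delta X_J^+\|\le\frac{\sqrt j\,\epsilon_1}{15\omega}=\frac{4j\epsilon_1\delta}{3\epsilon}\le2\zeta\delta<1 .$$

So $\hat{\mathcal S}$ has dimension $k$, and its projector differs from that of $\mathcal R(X_J)$ by at most $2\zeta\delta$. Equation (2.3) then gives $\rho(\hat{\mathcal S})\le(2j+4\zeta)\delta\nu$.

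By parts 1 and 3 of Lemma 4.1, applied to $\tilde X$, each $x_l$ is within $\tau$ of a vector $X_Jz$ whose coefficients are at most $1.1/\xi$ in modulus. Its distance from $(X_J+\Delta)z$ is at most

$$\tau+1.1j\epsilon_1/\xi\le\tau(1+1.1\zeta\delta)\le2\tau .$$

*The similarity transformation.* Lines 4 and 5 apply $O(m)$ Householder matrices to $H$ and $e_m^T$. With the last row scaled by $\|f\|\le\nu$, their rounding errors have norm $O(\sqrt m\,\epsilon_1\nu)=O(\zeta\delta\nu)$. Up to these errors, the entries discarded in line 4 have norm $\rho(\hat{\mathcal S})$. Line 5 does not change $\hat{\mathcal S}$. Hence

$$G=VQ\hat H+\hat\alpha fe_m^T-AVQ$$

satisfies $\|G\|\le(2j+O(\zeta))\delta\nu$. This is at most $3j\delta\nu$ when $c_0$ is large enough. Take $E=G(VQ)^T$. □

## 7. Sharpness of the bounds.

Each example is specified by a real matrix $H_0$ of order $m$ and a real vector $b$ such that $b^Tx\ne0$ for every eigenvector $x$ of $H_0$. The reduction used in Lemma 2.1 gives an orthogonal $U$ with $b^TU=\|b\|e_m^T$ and $H=U^TH_0U$ upper Hessenberg. The matrix $H$ is unreduced, since otherwise it would have an eigenvector with last component zero. Then (2.1) holds with

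$$A=\begin{bmatrix}H_0&0\\b^T&0\end{bmatrix},\qquad V=\begin{bmatrix}U\\0\end{bmatrix},\qquad f=\|b\|e_{m+1}.$$

We work in the coordinates of $H_0$. The Ritz estimates are then the numbers $|b^Tx|$, and $\rho(\mathcal S)$ is the norm of $\left[\begin{smallmatrix}(I-P)H_0P\\b^TP\end{smallmatrix}\right]$. A perturbation of $\left[\begin{smallmatrix}H_0\\b^T\end{smallmatrix}\right]$ changes every $\rho(\mathcal S)$ by at most the norm of that perturbation.

### 7.1. Lower bounds for Ritz vectors.

**THEOREM 7.1.** *In each case below there is an unreduced Arnoldi factorization of length $j$ whose Ritz values are distinct and have estimates at most $\epsilon\|A\|$. A matrix $X$ formed from its unit Ritz vectors as in §2 has the property stated.*

*(a) Let $j\ge2$ and $0<\tau\le1/\sqrt2$, and let $\epsilon$ be sufficiently small in terms of $j$ and $\tau$. The Ritz values are real, and every real subspace that captures $X$ within $\tau$ has*
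$$\rho\ge\sqrt{1-\tau^2}\;j\,(\epsilon/\tau)\,\|A\|.$$

*(b) Let $j=4$ and $0<\epsilon\le\tau\le1/4$. Every real subspace that captures $X$ within $\tau$ has*
$$\rho\ge\tfrac13(\epsilon/\tau)^{2/3}\|A\|.$$

*(c) Let $j=4$ and $0<\epsilon\le\tau\le1/4$. Every real invariant subspace of $H$ that captures $X$ within $\tau$ has $\rho\ge\frac12\|A\|$.*

*Proof.* (a) Let $u_1,\dots,u_j\in\mathbf R^j$ be unit vectors orthogonal to $e_j$, with $u_i^Tu_l=-1/(j-1)$ for $i\ne l$. Put $\kappa=\tau/(j\sqrt{1-\tau^2})$, so that $\kappa\le1/j$. The vectors

$$x_i=\sqrt{1-\kappa^2}\,u_i+\kappa e_j,\qquad w_i=\frac{j-1}{j\sqrt{1-\kappa^2}}\,u_i+\frac1{j\kappa}\,e_j$$

form dual bases. Moreover, $\|x_i\|=1$ and

$$\|w_i\|^2\le\frac{j-1}{j+1}+\frac{1-\tau^2}{\tau^2}<\frac1{\tau^2}.$$

Each $x_i$ is thus farther than $\tau$ from the span of the others.

Let $G$ have norm one, distinct real eigenvalues, and eigenvectors $x_i$. Its invariant subspaces are spanned by subsets of the $x_i$, so no proper one captures $X$ within $\tau$. The proper subspaces that do capture $X$ within $\tau$ form a compact set. On this set, $\|(I-P)GP\|\ge c$ for some $c>0$ that does not depend on $\epsilon$.

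For $\epsilon\le\kappa/2$, take $b=(\epsilon/\kappa)e_j$ and $H_0=tG$, with $t\in[1/2,1]$ chosen so that $\|A\|=1$. All Ritz estimates equal $\epsilon$. Proper capturing subspaces have $\rho\ge c/2$, and the whole space has $\rho=\epsilon/\kappa$. The claim follows once $\epsilon/\kappa\le c/2$.

(b), (c) Let

$$H_0=\begin{bmatrix}0&\xi\\-\xi&0\end{bmatrix}\oplus\begin{bmatrix}0&1\\-\xi^2&0\end{bmatrix},\qquad b=\beta e_4 .$$

For (b), take $\xi^3=\epsilon/(4\tau)$ and $\beta=\xi^2$. For (c), take $\xi=\epsilon/(4\tau)$ and $\beta=1$. In both cases $\xi^2<0.4$ and $\|A\|=\sqrt{1+\beta^2}$.

Define $\eta\in(0,1/\sqrt2)$ by $2\eta^2+9\tau^2(1+\xi^2)=1$. Two unit eigenvectors for the eigenvalue $\mathrm i\xi$ are

$$(1,\mathrm i,0,0)^T/\sqrt2\qquad\text{and}\qquad(\eta,\ \mathrm i\eta,\ 3\tau,\ 3\mathrm i\tau\xi)^T.$$

Their Ritz estimates are $0$ and $3\epsilon/4$. Let $X$ hold their real and imaginary parts.

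A subspace that captures $X$ within $\tau$ has dimension at least three. Otherwise it would be orthogonal to a unit vector $v=(v_1,v_2,v_3,0)^T$. The first two columns of $X$ would give $|v_1|,|v_2|\le\sqrt2\tau$, and the third would give $3\tau|v_3|\le2\tau$. This is impossible, because $4\tau^2+4/9<1$.

In case (b), the whole space has $\rho=\xi^2$. Let $\mathcal S$ have dimension three and unit normal $v$, and put $K=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]\oplus\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Then $Kv$ is a unit vector in $\mathcal S$, and $H_0K=\operatorname{diag}(\xi,\xi,1,\xi^2)$. Hence $\rho(\mathcal S)\ge v^TH_0Kv\ge\xi^2$. Finally,

$$\xi^2/\|A\|>0.36\,(\epsilon/\tau)^{2/3}.$$

In case (c), $H_0$ has no real eigenvalue, so its real invariant subspaces have even dimension. Only the whole space captures $X$, and it has $\rho=1=\|A\|/\sqrt2$.

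It remains to make the factorization unreduced. Keep the nonsingular matrix $X$ fixed, move the eigenvalues of the second pair to $\pm\mathrm i(\xi+t)$, and replace $b$ by $b+te_1$. For small $t>0$, the eigenvalues are distinct and nonreal, and all Ritz estimates are nonzero. The required inequalities persist, since each held with room to spare. □

In example (c), the real and imaginary parts of each Ritz vector are orthogonal and have comparable lengths. A test that examines each pair separately, as in [10, §6.1], detects no difficulty. For small $\epsilon/\tau$, Theorem 4.3 locks a three-dimensional subspace of this example with error $O((\epsilon/\tau)^{2/3})$.

### 7.2. Schur vectors in place of Ritz vectors.

The uniform exponent in (4.7) depends on the columns of $X$ being approximate eigenvectors. It fails for a general complex approximate invariant subspace, for which $\rho$ is again defined by (2.3).

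**PROPOSITION 7.2.** *For $k\ge2$ and $0<\epsilon<1$, there are a real unreduced Arnoldi factorization of length $2k$ and a $k$-dimensional subspace $\mathcal X\subset\mathbf C^{2k}$ with $\rho(\mathcal X)\le\epsilon\|A\|$ that have the following property. If $\mathcal S$ is real and every unit vector of $\mathcal X$ is within $1/4$ of $\mathcal S+\mathrm i\mathcal S$, then $\rho(\mathcal S)\ge\epsilon^{1/k}\|A\|/(3k)$.*

*Proof.* Let $\beta=\epsilon^{1/k}$ and $\Gamma=\operatorname{diag}(1,\beta,\dots,\beta^{k-1})$. Let $B$ be the lower shift matrix of order $k$. Take

$$H_0=B\oplus\beta B,\qquad b=(0,\beta e_k),\qquad\mathcal X=\{(g,\mathrm i\Gamma g):g\in\mathbf C^k\}.$$

Then $\|A\|=1$. Since $\beta B\Gamma=\Gamma B$, the subspace $\mathcal X$ is invariant under $H_0$, and $\rho(\mathcal X)<\epsilon$.

Let $v=(y,z)$ be real and orthogonal to $\mathcal S$. The hypothesis gives $|y^Tg+\mathrm iz^T\Gamma g|\le\|v\|/\sqrt8$ for every real unit vector $g$. Therefore

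$$\|v\|\le\sqrt{8/7}\,\|z\|,\qquad|e_1^Tz|\le\|z\|/\sqrt7. \tag{7.1}$$

Define $v_1=(I-P)b/\beta$ and $v_{l+1}=(I-P)H_0^Tv_l/\beta$. Let $z_l$ be the lower half of $v_l$, and put $\zeta=\sqrt{8/7}\,\rho(\mathcal S)/\beta$. By (7.1) and the definition of $\rho$,

$$\|z_1-e_k\|\le\zeta,\qquad\|z_{l+1}-B^Tz_l\|\le\zeta\|z_l\|.$$

Induction gives $1+\|z_k-e_1\|\le(1+\zeta)^k$. On the other hand, (7.1) forces $\|z_k-e_1\|\ge(\sqrt7-1)/(\sqrt7+1)>0.45$. Thus $k\zeta\ge\log1.45$, and $\rho(\mathcal S)>0.34\beta/k$.

A sufficiently small generic perturbation of $(H_0,b)$ makes the factorization unreduced and preserves both bounds. □

## 8. Other deflation techniques.

Stewart [17] showed that a subspace can be deflated from a Krylov decomposition with backward error equal to its residual. He also observed that nearly dependent Ritz vectors magnify this residual. The customary safeguard is to test the Schur vectors and to postpone locking when the test fails; see [8] and, for a randomized variant, [4]. This controls $\|E\|$, but it does not guarantee that the converged vectors are captured. Theorem 7.1(c) shows that reordering the real Schur form cannot achieve both aims, whereas Theorem 4.3 does.

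A second line of work concerns the rounding errors of the transformations themselves. It includes Sorensen's orthogonal deflating transformations [16], the perfect shift steps of Mastronardi and Van Dooren [11], and the block swapping algorithms of [1, 2, 14]. When rounding is the only source of error, a successful reordering has error proportional to $\epsilon_M$, which is better than Theorem 6.1. These methods do not reduce the discarded residual, and the lower bounds of §7 hold for them even in exact arithmetic.

Kressner [9] identified the least backward error of a complex deflation, $\rho_{\mathbf C}=\min_\lambda\sigma_{\min}(AV-\lambda V)$, with a distance to uncontrollability. The corresponding real distance $\rho_{\mathbf R}$ is the minimum of $\rho(\mathcal S)$ over nonzero real subspaces. It is known that the ratio $\rho_{\mathbf R}/\rho_{\mathbf C}$ can be arbitrarily large; see Karow and Kressner [7]. Matrices like the one in §3 are standard examples of the gap between real and complex perturbations. Lemma 3.1 supplies a converse,

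$$\rho_{\mathbf R}\le\|AV\|^{1/3}\rho_{\mathbf C}^{2/3}+2\rho_{\mathbf C},$$

whose leading term is sharp.

Column selection by locally maximal volume, together with the identities (4.2), comes from rank-revealing factorizations; see Gu and Eisenstat [5], Pan [12], and Damle et al. [3]. Schork and Gondzio [13] let a volume threshold determine the rank, and they also append a multiple of the identity. Theorem 4.3(a) is a direct application of these ideas. They do not suffice in real arithmetic, because a set of columns that splits a pair need not span a nearly invariant subspace. To our knowledge, the weight $\xi^{-p(J)}$, Lemma 4.2, the bound (4.7), and the lower bounds of §7 are new.

## 9. Conclusions.

A set of sufficiently converged Ritz vectors can be captured by a real locked subspace, with a backward error that depends only on their number, their residuals, and the capture tolerance. The locked subspace may have smaller dimension than the number of Ritz values, and in general this cannot be avoided. For real Ritz values the bound is asymptotically sharp in all three parameters. With conjugate pairs, the dependence $(\epsilon/\tau)^{2/3}$ is sharp, but we have not shown that the factor $j$ in (4.7) is necessary. The paper does not treat purging, and it reports no numerical experiments.

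## REFERENCES

[1] Z. BAI AND J. W. DEMMEL, *On swapping diagonal blocks in real Schur form*, Linear Algebra Appl., 186 (1993), pp. 73–95.

[2] D. CAMPS, N. MASTRONARDI, R. VANDEBRIL, AND P. VAN DOOREN, *Swapping 2×2 blocks in the Schur and generalized Schur form*, J. Comput. Appl. Math., 373 (2020), 112274.

[3] A. DAMLE, S. GLAS, A. TOWNSEND, AND A. YU, *How to reveal the rank of a matrix?*, arXiv:2405.04330, 2024.

[4] J.-G. DE DAMAS AND L. GRIGORI, *Randomized Krylov–Schur eigensolver with deflation*, arXiv:2508.05400, 2025.

[5] M. GU AND S. C. EISENSTAT, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[6] N. J. HIGHAM, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[7] M. KAROW AND D. KRESSNER, *On the structured distance to uncontrollability*, Systems Control Lett., 58 (2009), pp. 128–132.

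[8] D. KRESSNER, *Numerical Methods for General and Structured Eigenvalue Problems*, Springer, Berlin, 2005.

[9] D. KRESSNER, *Deflation in Krylov subspace methods and distance to uncontrollability*, Ann. Univ. Ferrara, 53 (2007), pp. 309–318.

[10] R. B. LEHOUCQ AND D. C. SORENSEN, *Deflation techniques for an implicitly restarted Arnoldi iteration*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 789–821.

[11] N. MASTRONARDI AND P. VAN DOOREN, *The QR steps with perfect shifts*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1591–1615.

[12] C.-T. PAN, *On the existence and computation of rank-revealing LU factorizations*, Linear Algebra Appl., 316 (2000), pp. 199–222.

[13] L. SCHORK AND J. GONDZIO, *Rank revealing Gaussian elimination by the maximum volume concept*, arXiv:1802.02746, 2018.

[14] M. SHAO AND R. XU, *A Givens-based direct eigenvalue swapping algorithm with rounding error analysis*, arXiv:2610.30795, 2026.

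[15] D. C. SORENSEN, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.

[16] D. C. SORENSEN, *Deflation for Implicitly Restarted Arnoldi Methods*, Tech. report TR98-12, Rice University, Houston, TX, 1998.

[17] G. W. STEWART, *A Krylov–Schur algorithm for large eigenproblems*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 601–614.
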